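# An elementary proof of the consistency of AIC in the growth curve model under a large-(q, n) framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enomoto, Sakurai and Fujikoshi [4] showed that the AIC consistently selects the degree of a normal growth curve model when the dimension is fixed, the number $q$ of groups and the sample size $n$ tend to infinity, and $q/n\to d\in[0,d_a)$, where $d_a\approx0.797$. Their theorem assumes that the true model is a candidate, and that the noncentrality matrices divided by $n$ have limits satisfying a determinant inequality. We give a short, self-contained proof under the same assumptions. The base-times-height formula for volumes shows that raising the degree by one changes a single scalar factor in the determinant of the estimated covariance matrix. The theorem then follows from Chebyshev's inequality, without Wishart distributions and without a separate argument for $d=0$. The same proof yields the companion theorem for the modified criterion MAIC, for $d\in[0,1)$ and under the corresponding determinant inequality.

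*AMS 2000 subject classification:* primary 62H12; secondary 62H30

*Key Words and Phrases:* AIC, Consistency property, Gram determinant, Growth curve model, Large-(q, n) framework, Step-down regression.

## 1 Introduction

Let $\mathbf Y$ be an $n\times p$ matrix of observations following the growth curve model of Potthoff and Roy [8]. The between-individual design $\mathbf A$ is $n\times q$ of rank $q$, and the within-individual design $\mathbf X$ is $k\times p$ of rank $k$. With $\mathbf X_j$ denoting the first $j$ rows of $\mathbf X$, the candidate models are

$$M_j:\ \mathbf Y=\mathbf A\boldsymbol\Theta_j\mathbf X_j+\boldsymbol{\mathcal E},\qquad j=1,\dots,k. \tag{1.1}$$

The rows of $\boldsymbol{\mathcal E}$ are independent $N_p(\mathbf 0,\boldsymbol\Sigma)$ vectors. The $q\times j$ matrix $\boldsymbol\Theta_j$ and the positive definite matrix $\boldsymbol\Sigma$ are unknown. In the polynomial case, $M_j$ fits a curve of degree $j-1$ to each of $q$ groups. The criterion of Akaike [1] is

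$$\mathrm{AIC}_j=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+2qj+p(p+1), \tag{1.2}$$

where $\hat{\boldsymbol\Sigma}_j$ is the maximum likelihood estimator of $\boldsymbol\Sigma$ in $M_j$. We write $M_{j_0}$ for the smallest correct candidate, $\mathbf A\boldsymbol\Theta_0\mathbf X_{j_0}$ for the true mean, and $\boldsymbol\Sigma_0$ for the true covariance matrix.

For fixed $q$, the AIC and its bias corrections were studied by Satoh, Kobayashi and Fujikoshi [11] with $p$ fixed, and by Fujikoshi, Enomoto and Sakurai [6] with $p$ growing. Enomoto, Sakurai and Fujikoshi [4] turned to the framework

$$p,\ k\ \text{fixed},\qquad q\to\infty,\quad n\to\infty,\quad q/n\to d\in[0,1), \tag{1.3}$$

and gave conditions for the consistency of the AIC and of a modification, MAIC. They later extended these results to other criteria and to another order of the noncentrality matrix [5]. For related results in multivariate linear regression, see Yanagihara, Wakaki and Fujikoshi [12] and Bai, Fujikoshi and Hu [3].

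The proof in [4], which is the simplest one known to us, has three parts. A lemma taken from [6] expresses $|\hat{\boldsymbol\Sigma}_j|$ through a central and a noncentral Wishart matrix. The limits of these matrices then give the limit of $(\mathrm{AIC}_j-\mathrm{AIC}_{j_0})/n$. Finally, this limit vanishes when $d=0$ and $j>j_0$, so that case needs a further analysis on the scale $q$, which is only indicated in [4].

The aim of this paper is to replace these steps by one product formula, Lemma 2.1, proved directly from the definition of the maximum likelihood estimator. It shows that

$$\mathrm{AIC}_j-\mathrm{AIC}_{j-1}=2q-n\log(T_j/R_j),$$

where $R_j$ and $T_j$ are the residual sums of squares of a *univariate* regression, with and without the regressors $\mathbf A$. Overspecified models are therefore excluded by one scalar limit, which covers $d=0$ and $d>0$ together.

The ideas behind the formula are classical. Regressing the responses successively on one another is the step-down method of J. Roy [10], which also underlies the factorization of Wilks' statistic (Anderson [2, Chapter 8]). The use of higher-order components as covariates in growth curves is due to Rao [9] and Khatri [7]. Our coordinates are those of [4] and [6], and chains of neighbouring models are used in [3]. The theorems are those of [4]; our contribution is the shorter route to them.

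Section 2 contains the product formula and the distributions of its factors. Section 3 proves the main theorem, and Section 4 treats the MAIC. The last section compares the two proofs.

## 2 Preliminaries

We assume $n\ge q+p$, which holds eventually under (1.3). By Gram–Schmidt, choose an orthogonal matrix $\mathbf H=(\boldsymbol h_1,\dots,\boldsymbol h_p)$ whose first $j$ columns span the column space of $\boldsymbol\Sigma_0^{-1/2}\mathbf X_j'$ for every $j\le k$. Then

$$\mathbf X_j\boldsymbol\Sigma_0^{-1/2}\mathbf H=(\mathbf L_j,\ \mathbf O),\qquad \mathbf L_j\ \text{a nonsingular } j\times j\text{ matrix}. \tag{2.1}$$

Let $\mathcal A$ be the column space of $\mathbf A$, and put

$$\mathbf Y\boldsymbol\Sigma_0^{-1/2}\mathbf H=(\boldsymbol z_1,\dots,\boldsymbol z_p),\qquad \boldsymbol z_i=\boldsymbol\mu_i+\boldsymbol e_i,\qquad \boldsymbol\mu_i=\mathrm E[\boldsymbol z_i].$$

The $\boldsymbol e_i$ are independent $N_n(\mathbf 0,\mathbf I_n)$ vectors. Every $\boldsymbol\mu_i$ lies in $\mathcal A$, and $\boldsymbol\mu_i=\mathbf 0$ for $i>j_0$ by (2.1). The noncentrality matrix of [4] is

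$$\boldsymbol\Omega_j=\boldsymbol\Gamma_j'\boldsymbol\Gamma_j=(\boldsymbol\mu_s'\boldsymbol\mu_t)_{s,t>j},\qquad \boldsymbol\Gamma_j=(\mathbf A'\mathbf A)^{1/2}\boldsymbol\Theta_0\mathbf X_{j_0}\boldsymbol\Sigma_0^{-1/2}(\boldsymbol h_{j+1},\dots,\boldsymbol h_p).$$

A nondegenerate normal vector falls in a given proper subspace with probability zero. Hence the columns of $\mathbf A$ together with $\boldsymbol z_1,\dots,\boldsymbol z_p$ are almost surely linearly independent, and we discard the exceptional null set.

Let $\mathcal V_i=\mathrm{span}(\boldsymbol z_{i+1},\dots,\boldsymbol z_p)$, with $\mathcal V_p=\{\mathbf 0\}$, and define

$$T_i=\mathrm{dist}^2(\boldsymbol z_i,\mathcal V_i),\qquad R_i=\mathrm{dist}^2(\boldsymbol z_i,\mathcal A+\mathcal V_i).$$

We use the base-times-height formula for the Gram determinant of vectors $\boldsymbol w_1,\dots,\boldsymbol w_l$:

$$\bigl|(\boldsymbol w_s'\boldsymbol w_t)_{s,t\le l}\bigr|=\prod_{i=1}^l\mathrm{dist}^2\bigl(\boldsymbol w_i,\ \mathrm{span}(\boldsymbol w_{i+1},\dots,\boldsymbol w_l)\bigr). \tag{2.2}$$

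Empty products and empty determinants equal 1.

**Lemma 2.1.** *For $j=1,\dots,k$,*

$$|n\hat{\boldsymbol\Sigma}_j|=|\boldsymbol\Sigma_0|\,R_1\cdots R_j\,T_{j+1}\cdots T_p.$$

*Proof.* Put $\mathbf D=\mathbf Y-\mathbf A\boldsymbol\Theta_j\mathbf X_j$. For fixed $\boldsymbol\Theta_j$, the normal likelihood is largest at $\boldsymbol\Sigma=\mathbf D'\mathbf D/n$, where it is proportional to $|\mathbf D'\mathbf D|^{-n/2}$. Thus $|n\hat{\boldsymbol\Sigma}_j|$ is the minimum of $|\mathbf D'\mathbf D|$ over $\boldsymbol\Theta_j$.

By (2.1), the columns of $\mathbf D\boldsymbol\Sigma_0^{-1/2}\mathbf H$ are

$$\boldsymbol w_i=\boldsymbol z_i-\boldsymbol a_i\quad(i\le j),\qquad \boldsymbol w_i=\boldsymbol z_i\quad(i>j),$$

where $\boldsymbol a_1,\dots,\boldsymbol a_j$ range freely over $\mathcal A$. Their Gram determinant is $|\mathbf D'\mathbf D|/|\boldsymbol\Sigma_0|$, and we expand it by (2.2).

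For $i>j$, the $i$th factor is $T_i$. For $i\le j$, it depends only on $\boldsymbol a_i,\dots,\boldsymbol a_j$. Its minimum over $\boldsymbol a_i$ is $R_i$, whatever the other vectors are, because

$$\mathcal A+\mathrm{span}(\boldsymbol w_{i+1},\dots,\boldsymbol w_p)=\mathcal A+\mathcal V_i.$$

Choosing $\boldsymbol a_j,\boldsymbol a_{j-1},\dots,\boldsymbol a_1$ in this order attains all these minima at once. □

**Lemma 2.2.** *For every $i$, $R_i\sim\chi^2_{n-q-p+i}$. For $i>j_0$, also $T_i\sim\chi^2_{n-p+i}$ and $T_i-R_i\sim\chi^2_q$.*

*Proof.* Condition on $\boldsymbol z_{i+1},\dots,\boldsymbol z_p$. This fixes the subspaces $\mathcal V_i\subset\mathcal A+\mathcal V_i$, of dimensions $p-i$ and $q+p-i$, and leaves $\boldsymbol e_i$ standard normal. Since $\boldsymbol\mu_i\in\mathcal A$, the variable $R_i$ is the squared length of the projection of $\boldsymbol e_i$ on $(\mathcal A+\mathcal V_i)^\perp$. If $i>j_0$, then $\boldsymbol z_i=\boldsymbol e_i$, so $T_i$ and $T_i-R_i$ are the squared lengths of its projections on $\mathcal V_i^\perp$ and on $(\mathcal A+\mathcal V_i)\cap\mathcal V_i^\perp$. The dimensions of these three subspaces are the stated degrees of freedom. □

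## 3 Consistency of AIC

Let $\hat j_{\mathrm A}$ minimize $\mathrm{AIC}_j$ over $\mathcal F=\{1,\dots,k\}$. The assumptions of [4] are the following.

A1 (True model): $j_0\in\mathcal F$.

A2 (Framework): (1.3) holds.

A3 (Noncentrality): For each $j<j_0$, $\boldsymbol\Omega_j/n$ converges to a matrix $\boldsymbol\Delta_j^*$.

**Theorem 3.1** ([4, Theorem 3.1]). *Let $d_a\approx0.797$ be the root in $(0,1)$ of $2x+\log(1-x)=0$. Assume* A1, A2, A3, *$d\in[0,d_a)$, and*

A4: $\ \log|\mathbf I_{p-j}+\boldsymbol\Delta_j^*|>(j_0-j)\{2d+\log(1-d)\}$ *for every $j<j_0$.*

*Then $P(\hat j_{\mathrm A}=j_0)\to1$.*

*Proof.* All limits of random variables are in probability. By Lemma 2.2 and Chebyshev's inequality,

$$\frac{R_i}{n}\to1-d\quad(\text{all } i),\qquad \frac{T_i}{n}\to1,\quad\frac{T_i-R_i}{q}\to1\quad(i>j_0). \tag{3.1}$$

*Overspecified models.* The function

$$g(x)=1+\frac x2+\frac{x^2}3+\cdots$$

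is continuous and strictly increasing on $[0,1)$. It satisfies $xg(x)=-\log(1-x)$, so $g(d_a)=2$. For $j>j_0$, put $u_j=(T_j-R_j)/T_j$. By (3.1), $nu_j/q\to1$, and hence $u_j\to d$. Lemma 2.1 gives

$$\frac nq\log\frac{|\hat{\boldsymbol\Sigma}_{j-1}|}{|\hat{\boldsymbol\Sigma}_j|}=\frac nq\log\frac{T_j}{R_j}=\frac{nu_j}{q}\,g(u_j)\to g(d). \tag{3.2}$$

Therefore $(\mathrm{AIC}_j-\mathrm{AIC}_{j-1})/q\to2-g(d)>0$. With probability tending to one, then, $\mathrm{AIC}_{j_0}<\mathrm{AIC}_{j_0+1}<\dots<\mathrm{AIC}_k$.

*Underspecified models.* Let $j\le j_0$, and set $\boldsymbol\Delta^*_{j_0}=\boldsymbol\Omega_{j_0}=\mathbf O$. For $s,t>j$,

$$\boldsymbol z_s'\boldsymbol z_t=\boldsymbol e_s'\boldsymbol e_t+\boldsymbol\mu_s'\boldsymbol\mu_t+\boldsymbol\mu_s'\boldsymbol e_t+\boldsymbol\mu_t'\boldsymbol e_s.$$

By A3, each term has variance $O(n)$. The matrix $(\boldsymbol z_s'\boldsymbol z_t/n)_{s,t>j}$ has mean $\mathbf I_{p-j}+\boldsymbol\Omega_j/n$, so it converges to $\mathbf I_{p-j}+\boldsymbol\Delta_j^*$. By (2.2), its determinant is $T_{j+1}\cdots T_p/n^{p-j}$. Lemma 2.1 and (3.1) now give

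$$\frac{|\hat{\boldsymbol\Sigma}_j|}{|\boldsymbol\Sigma_0|}\to(1-d)^j\,|\mathbf I_{p-j}+\boldsymbol\Delta_j^*|,\qquad j\le j_0. \tag{3.3}$$

Consequently, for $j<j_0$,

$$\frac1n(\mathrm{AIC}_j-\mathrm{AIC}_{j_0})\to\log|\mathbf I_{p-j}+\boldsymbol\Delta_j^*|-(j_0-j)\{2d+\log(1-d)\},$$

which is positive by A4. Since $\mathcal F$ is finite, the theorem follows. □

## 4 Consistency of MAIC

The limits (3.2) and (3.3) used only A1–A3, so they hold for all $d\in[0,1)$. To apply them to the MAIC, it is enough to find the leading term of its penalty.

Write $m=n-q$ and $r=p-j$. Let $\mathbf P_{\mathbf A}$ be the orthogonal projection on $\mathcal A$, and put $\mathbf G_j=(n\hat{\boldsymbol\Sigma}_j)^{-1}\mathbf Y'(\mathbf I_n-\mathbf P_{\mathbf A})\mathbf Y$. The criterion of [4] is

$$\mathrm{MAIC}_j=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+\hat b_j,$$

where

$$
\begin{aligned}
\hat b_j&=nj\left\{\frac{(n+q)(m-1)}{(m-p-1)(m-r-1)}-1\right\}+2(r+1)\hat\xi_1-\hat\xi_2,\\
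\hat\xi_1&=\frac nm(\mathrm{tr}\,\mathbf G_j-j),\qquad
\hat\xi_2=f\left\{\hat\xi_1^2+\frac{n^2}{m^2}(\mathrm{tr}\,\mathbf G_j^2-j)\right\},\\
f&=\frac{3m(r+1)(n-2r-2)}{n(n-r-1)}\left\{\frac{2(m+2)(r+2)}{n+2}+\frac{(m-1)(r-1)}{n-1}\right\}^{-1}.
\end{aligned}
$$

Let $\hat j_{\mathrm{MA}}$ minimize $\mathrm{MAIC}_j$ over $\mathcal F$.

**Theorem 4.1** ([4, Theorem 5.2]). *Assume* A1, A2, A3 *and*

A5: $\ \log|\mathbf I_{p-j}+\boldsymbol\Delta_j^*|>(j_0-j)\left\{\dfrac{2d}{1-d}+\log(1-d)\right\}$ *for every $j<j_0$.*

*Then $P(\hat j_{\mathrm{MA}}=j_0)\to1$.*

*Proof.* If $\mathbf D$ is the residual matrix of the fitted model $M_j$, then

$$n\hat{\boldsymbol\Sigma}_j=\mathbf Y'(\mathbf I_n-\mathbf P_{\mathbf A})\mathbf Y+\mathbf D'\mathbf P_{\mathbf A}\mathbf D.$$

Hence the eigenvalues of $\mathbf G_j$ lie in $[0,1]$. Since $n/m\to1/(1-d)$ and $f\to1$, both $\hat\xi_1$ and $\hat\xi_2$ are bounded by constants for large $n$. The fraction in $\hat b_j$ equals $(n+q)/m+O(n^{-1})$, so

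$$\hat b_j=\frac{2nq}{m}\,j+O(1).$$

For $j>j_0$, (3.2) and $q\to\infty$ give

$$\frac1q(\mathrm{MAIC}_j-\mathrm{MAIC}_{j-1})\to\frac2{1-d}-g(d).$$

This is positive because $g(d)\le1+d+d^2+\dots=1/(1-d)$. For $j<j_0$, (3.3) gives

$$\frac1n(\mathrm{MAIC}_j-\mathrm{MAIC}_{j_0})\to\log|\mathbf I_{p-j}+\boldsymbol\Delta_j^*|-(j_0-j)\left\{\frac{2d}{1-d}+\log(1-d)\right\},$$

which is positive by A5. The conclusion follows as before. □

## 5 Concluding remarks

Both consistency theorems of [4] have been proved under their original assumptions, including the case $d=0$ with $q$ tending to infinity arbitrarily slowly. Apart from elementary linear algebra and Chebyshev's inequality, the proof uses two facts about the normal distribution. The first is the maximum likelihood estimator of a covariance matrix when the mean is given. The second is the chi-square law of the squared length of a projected standard normal vector.

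The earlier argument needs the Wishart representation of $|\hat{\boldsymbol\Sigma}_j|$ from [6], the limit theory of central and noncentral Wishart matrices, and an additional step for $d=0$. None of these is needed here, nor is the closed form of the estimator of $\boldsymbol\Theta_j$. The constant $d_a$ also has a direct meaning: each superfluous degree lowers $n\log|\hat{\boldsymbol\Sigma}_j|$ by about $q\,g(d)$ and costs $2q$, and the two balance at $d=d_a$.

The same limits show that the conditions of Theorem 3.1 are necessary apart from the cases of equality. Under A1–A3, suppose that $d>d_a$ and $j_0<k$, or that the inequality in A4 is strictly reversed for some $j<j_0$. Then one of the normalized differences $\mathrm{AIC}_j-\mathrm{AIC}_{j_0}$ in Section 3 has a negative limit, and $P(\hat j_{\mathrm A}=j_0)\to0$. Two-sided conditions of this kind for multivariate linear regression are given in [3].
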